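# Hybrid Angle Control of Low-Resistance AC/DC Grids: Square-Root and Cube-Root Damping Laws for Almost Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the damping that non-synchronous hybrid ac/dc grids need for almost global stability under hybrid angle control. We scale the series ac resistances by a small factor $\varepsilon$ and keep the shunt conductances fixed. The certificate of Tayyebi and Dörfler then requires damping of order $\varepsilon^{-1}$. First, we show that order $\varepsilon^{-1/2}$ suffices for a grid of given size, uniformly over the inertias, governors, dc capacitances, dc sources, and dc lines. The angle gains must lie in a bounded window. Next, we show that no tuning achieves a smaller order with this uniformity. Finally, for fixed gains in the limit of large inertia and a stiff dc grid, we show that the threshold above which a stabilizing tuning always exists has order $\varepsilon^{-1/3}$. The lower bounds assume that one converter has a generic reference angle in $(0,\pi/2)$.

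## I. Introduction

Non-synchronous ac grids are increasingly tied together by dc networks and interlinking converters. Among the controls proposed for these converters, hybrid angle control (HAC) [2] offers almost global asymptotic stability (AGAS) for a model that retains the filter and line dynamics. Tayyebi and Dörfler [1] extended this guarantee to center-of-inertia (COI) grids joined by an arbitrary dc network. Their certificate involves neither the inertias nor the dc capacitances, lines, and sources. It asks for a large angle gain and, in every ac area, for the physical damping

$$D>D_{\min}=\frac{(L|i^\star|)^2}{R}+\frac{(C|v^\star|)^2}{G}+\frac{(L_g|i_g^\star|)^2}{R_g}.\tag{1}$$

This bound contains no control gain and grows linearly with the $X/R$ ratio. Adjusting the free parameters of its proof, as suggested in [1, Remark 1], gains at most a factor of four.

Damping inversely proportional to resistance also appears in [2] and in shifted-passivity analyses of synchronous machines [3]–[5]. The condition of [5] is relaxed in [6] to a passivity test over all quadratic storage functions. Later work on HAC treats a stiff grid [7] and incremental passivity of the converter [8]. For one machine on an infinite bus, [9] proves AGAS by pendulum estimates, and [10] gives local results for networks. To our knowledge, the order of (1) has been neither improved nor shown to be necessary.

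We let $R$ and $R_g$ be proportional to $\varepsilon$ and keep the shunt conductances fixed. For certificates that are independent of the same parameters as that of [1], the optimal order is $\varepsilon^{-1/2}$ at each network size. Order $\varepsilon^{-3/4}$ suffices with a size-independent constant. In the limit of large inertia and a stiff dc grid, the threshold drops to order $\varepsilon^{-1/3}$. The lower bounds hold under Assumption 1 below, and Theorem 6 states both laws precisely.

Three ingredients have precedents. The cancellation of the machine voltage in flux coordinates underlies [9], [10]. The resonance of a low-resistance line is known to limit synchronization gains [11], [12]. Averaging over a non-convergent fast motion follows the idea of [13].

## II. Hybrid AC/DC Grid Model Description

### A. Closed-loop dynamics

We use the model [1, eq. (8)] with $n$ ac areas and $m$ dc lines. The dq-vectors are written as complex numbers, oriented as in [2], and the area index $k$ is usually omitted. Hats denote deviations from the desired equilibrium. Let $z=(i,v,i_g)\in\mathbb C^3$, let $e_1,e_2,e_3$ be the unit vectors, and set

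$$M=\mathrm{diag}(L,C,L_g),\qquad A=\begin{pmatrix}R&1&0\\-1&G&1\\0&-1&R_g\end{pmatrix},\qquad s=\sin\frac{\hat\delta}{2}.$$

With the torque $T=b\,\mathrm{Re}\,i_g$, each area obeys

$$\dot\delta=\eta\hat v_{dc}-\gamma s-\hat\omega,\tag{2a}$$

$$M\dot z=-(A+j\omega M)z+\mu v_{dc}e^{j\delta}e_1-b\omega e_3,\tag{2b}$$

$$J\dot{\hat\omega}=\hat T_m-D\hat\omega+T-T^\star,\qquad \tau_g\dot{\hat T}_m=-\kappa_g\hat\omega-\hat T_m.\tag{2c}$$

The converters draw the currents $I=\mu\,\mathrm{Re}(e^{-j\delta}i)$ from the dc grid

$$\begin{aligned}C_{dc}\dot{\hat v}_{dc}&=B\hat i_{dc,n}+\hat i_{dc,g}-G_{dc}\hat v_{dc}-(I-I^\star),\\ L_{dc}\dot{\hat i}_{dc,n}&=-B^\top\hat v_{dc}-R_{dc}\hat i_{dc,n},\\ \tau_{dc}\dot{\hat i}_{dc,g}&=-\kappa_{dc}\hat v_{dc}-\hat i_{dc,g}.\end{aligned}\tag{3}$$

Angles are taken modulo $4\pi$. As in [1, Assumption 1], the torque and current references are consistent. Thus there is an equilibrium $x_s^\star$ with $(\delta,\omega,v_{dc})=(\delta_r,\omega_r,v_{dc,r})$. Shifting any subset of its angles by $2\pi$ gives a set $\Omega^\star$ of $2^n$ equilibria. We call $x_s^\star$ AGAS if it is asymptotically stable and attracts almost every initial state.

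The subsystems (2b), (2c), and (3) are passive, with the respective storage functions

$$\tfrac12z^HMz,\quad \tfrac12\big(J\hat\omega^2+\tau_g\kappa_g^{-1}\hat T_m^2\big),\quad \tfrac12\sum\big(C_{dc}\hat v_{dc}^2+L_{dc}\hat i_{dc,n}^2+\tau_{dc}\kappa_{dc}^{-1}\hat i_{dc,g}^2\big).$$

Let $E$ be the total storage. Let $\mathcal D$ be the sum of all terms $\mathrm{Re}\,z^HAz$, $D\hat\omega^2$, $\hat T_m^2/\kappa_g$, $G_{dc}\hat v_{dc}^2$, $R_{dc}\hat i_{dc,n}^2$, and $\hat i_{dc,g}^2/\kappa_{dc}$. Then

$$\dot E=-\mathcal D+\sum_k\big(v_{dc,r}I-\omega_rT+I^\star\hat v_{dc}-T^\star\hat\omega\big)\le-\tfrac12\mathcal D+\text{const}.\tag{4}$$

In particular, solutions exist for all positive times.

### B. Parameters and the low-resistance limit

Put $R=\varepsilon r$ and $R_g=\varepsilon r_g$. We divide the other parameters into three groups.

- The *fixed data* are $n$, $m$, the angles $\delta_r$, and the positive numbers $L,C,G,L_g,r,r_g,b,\mu,\omega_r,v_{dc,r},G_{dc}$.
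- The *design data* are $D>0$, $\gamma>0$, and $\eta\ge0$.
- The *free data* are the incidence matrix $B$ and the positive numbers $J,\tau_g,\kappa_g,C_{dc},\tau_{dc},\kappa_{dc},L_{dc},R_{dc}$. They do not enter the certificate of [1] or the constant in (4).

The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the fixed data. The same holds for the small constant $c>0$ in each theorem and for the threshold below which $\varepsilon$ is assumed to lie. We abbreviate $V=\mu v_{dc,r}$, $L_t=L+L_g$, and $r_t=r+r_g$.

### C. AC admittance

Let $Y(\lambda)=(A+\lambda M)^{-1}$, $Z=R+\lambda L$, and $Z_g=R_g+\lambda L_g$. Then $Y_{13}=Y_{31}=1/\Delta$, where $\Delta=\det(A+\lambda M)=Z+Z_g+ZZ_g(G+\lambda C)$. For small $\lambda$,

$$\Delta(\lambda)=\varepsilon r_t+\lambda L_t+O\big((\varepsilon+|\lambda|)^2\big).\tag{5}$$

For all real $\nu$ we have

$$|Y(j\nu)|\lesssim\frac1{\varepsilon+|\nu|}.\tag{6}$$

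This follows from (5) for small $|\nu|$ and is immediate for large $|\nu|$. In between it follows by compactness, because $\mathrm{Re}\,\Delta(j\nu)=-\nu^2LL_gG\ne0$ at $\varepsilon=0$. We also note that $Y'=-YMY$, and that $\mathrm{Re}\,Y_{11}(j\nu)\ge0$ since $A+A^\top\succ0$.

The following assumption is used only for lower bounds. Its second part excludes at most one value of $\delta_r$.

**Assumption 1 (Leading converter).** *In the area considered, $0<\delta_r<\pi/2$ and*
$$T_s:=bV\,\mathrm{Re}\big(e^{j\delta_r}/\Delta(j\omega_r)\big)\big|_{\varepsilon=0}\ne0.$$

In such an area $D_{\min}\asymp\varepsilon^{-1}$, because $j\omega_r(Li^\star+L_gi_g^\star)$ tends to $Ve^{j\delta_r}-b\omega_r\neq0$.

## III. Stability Analysis and Optimal Damping

### A. A window of stabilizing gains

**Theorem 1 (Certificates with reduced damping).** *There is $c>0$ with the following property. Suppose that, for some $0<d\le1/\varepsilon$, every area satisfies*

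$$D\ge d,\qquad \frac1{cd}\le\gamma\le c\,\varepsilon d,\qquad 0\le\eta\le\varepsilon.\tag{7}$$

*Then, for all free data, every solution converges to a point of $\Omega^\star$ and $x_s^\star$ is AGAS.*

*If the lower bound on $\gamma$ is raised to $1/(cd\sqrt\varepsilon)$, then $c$ can be chosen independently of $n$ and $m$, provided that the fixed data of each area lie in a given compact set of admissible values.*

The only weakly damped ac mode is the current that circulates through $L$ and $L_g$. We construct an approximate solution whose residual barely excites this mode, and then close a small-gain loop.

*Proof.* Let $\|\cdot\|$ be the $L^2$ norm over $[0,t]$ of a signal stacked over all areas. In inequalities between such norms, $\lesssim$ also allows an additive constant. That constant may depend on all parameters and on the initial state, but not on $t$. No multiplicative constant depends on $c$.

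Set $h=cd$ and $\Xi=\|\dot\delta\|+\|\gamma s\|$. Condition (7) gives

$$\varepsilon^{-1/2}\le h,\qquad \gamma\le\varepsilon h\le c,\qquad \|s\|\le h\,\Xi.\tag{8}$$

In particular, $\varepsilon\le c^2$. For small $c$, the signal $\nu=\omega_r-\gamma s$ lies in $[\omega_r/2,3\omega_r/2]$. The converter frequency is $\omega_c=\nu+\eta\hat v_{dc}=\omega+\dot\delta$.

*Step 1: Approximate dc voltage.* Define

$$g=\mu^2\,\mathrm{Re}\,Y_{11}(j\omega_r)\ge0,\qquad f=\mu b\omega_r\,\mathrm{Re}\big[Y_{13}(j\omega_r)(e^{-j\delta}-e^{-j\delta_r})\big].$$

Then $|f|\lesssim|s|$ and $|\dot f|\lesssim|\dot\delta|$. Let $Z_{dc}(p)$ be the transfer matrix of (3) from injected currents to voltages, with $G_{dc}$ replaced by $G_{dc}+g$. It is stable and strictly proper, and its order is at most $2n+m$. By passivity, its $L^2$ gain is at most $1/\min_kG_{dc,k}$.

For a stable, strictly proper scalar system, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values [14]. It is therefore at most twice the order times the $L^2$ gain. Hence the zero-state response $q=Z_{dc}f$ satisfies, uniformly in the free data,

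$$|q(t)|\lesssim1,\qquad\|q\|\lesssim\|s\|,\qquad\|\dot q\|\lesssim\|\dot\delta\|.$$

Next, introduce a common notch filter and two further zero-state responses:

$$F(p)=\prod_{k=1}^n\frac{p^2+\omega_{r,k}^2}{(p+\omega_{r,k})^2},\qquad w=Fq,\qquad u_k=\frac{\omega_{r,k}^2F}{p^2+\omega_{r,k}^2}\,q_k.$$

The last filter is stable and has relative degree two. Moreover, $w=u+\ddot u/\omega_r^2$ and $F(0)=1$. Consequently $|u|+|\dot u|\lesssim1$ pointwise, and

$$\|u\|+\|\dot u\|+\|w\|\lesssim\|s\|,\qquad \|\dot u\|+\|\ddot u\|+\|f-Ff\|\lesssim\|\dot\delta\|.\tag{9}$$

Since $F$ is scalar, $w=Z_{dc}Ff$. Thus $w$ is the voltage response of the original dc grid (3) to the injection $Ff-gw$.

*Step 2: Approximate ac state.* With $\beta=\mu/(L_t\omega_r^2)$, set

$$\zeta^0=Y(j\nu)\big((V+\mu u)e_1-b\nu e^{-j\delta}e_3\big),\qquad\zeta=\zeta^0+\beta\dot u\,(e_1+e_3).$$

The remainders $\tilde z=e^{-j\delta}z-\zeta$ and $\tilde v=\hat v_{dc}-w$ satisfy

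$$M\dot{\tilde z}=-(A+j\omega_cM)\tilde z+\mu\tilde ve_1-\rho,\tag{10}$$

where substitution in (2b) gives

$$\begin{aligned}\rho={}&M\dot\zeta^0-b\dot\delta e^{-j\delta}e_3+\beta\big(\ddot uM+\dot u(A+j\nu M)\big)(e_1+e_3)\\&-\mu\omega_r^{-2}\ddot u\,e_1+\eta\hat v_{dc}\big(jM\zeta+be^{-j\delta}e_3\big).\end{aligned}$$

We have $|\zeta|\lesssim1$, $|\dot\nu|\le\gamma|\dot\delta|$, and $|\dot\zeta^0|\lesssim|\dot\delta|+|\dot u|$. Therefore

$$|\rho|\lesssim|\dot\delta|+|\dot u|+|\ddot u|+\varepsilon|\hat v_{dc}|.$$

The component $\rho_1+\rho_3$ is smaller. Adding the first and third rows of $(A+j\nu M)\zeta^0$ yields

$$L\zeta^0_1+L_g\zeta^0_3=jbe^{-j\delta}+\frac{V+\mu u-\varepsilon(r\zeta_1^0+r_g\zeta_3^0)}{j\nu}.$$

In $\rho_1+\rho_3$, the derivative of $jbe^{-j\delta}$ cancels $-b\dot\delta e^{-j\delta}$. The terms in $\ddot u$ cancel by the choice of $\beta$. The leading terms in $\dot u$ add up to $j\mu(\nu\omega_r^{-2}-\nu^{-1})\dot u=O(\gamma|\dot u|)$. Hence

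$$|\rho_1+\rho_3|\lesssim(\gamma+\varepsilon)(|\dot\delta|+|\dot u|)+\varepsilon|\hat v_{dc}|.$$

On the dc side, $\tilde v$ is a response of (3) to the injection $-\mu\,\mathrm{Re}\,\tilde z_1-\rho_{dc}$, where

$$\rho_{dc}=\mu\,\mathrm{Re}\,\zeta_1-I^\star+Ff-gw=Ff-f-g\omega_r^{-2}\ddot u+O(\gamma|s|+|\dot u|).$$

Here we used that $\mu\,\mathrm{Re}\,\zeta_1^0=I^\star+gu-f$ when $\nu$ is replaced by $\omega_r$. By (8) and (9), $\|\hat v_{dc}\|\lesssim h\Xi+\|\tilde v\|$, and so

$$\|\rho\|+\|\rho_{dc}\|\lesssim\Xi+\varepsilon\|\tilde v\|,\qquad\|\rho_1+\rho_3\|\lesssim\varepsilon\big(h\Xi+\|\tilde v\|\big).\tag{11}$$

*Step 3: Remainder estimate.* Let $y=(\tilde z_1-\tilde z_3,\tilde z_2)$. By (10),

$$\dot y=\begin{pmatrix}0&-L^{-1}-L_g^{-1}\\C^{-1}&-GC^{-1}\end{pmatrix}y-j\omega_cy+O\big(|\tilde v|+|\rho|+\varepsilon|\tilde z|\big).$$

The matrix is Hurwitz, and multiplication by $\exp(j\int\omega_c)$ removes the rotation without changing norms. Thus $\|y\|\lesssim\|\tilde v\|+\|\rho\|+\varepsilon\|\tilde z\|$.

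Now add the energy balances of (10) and of the dc remainder. The coupling terms $\pm\mu\tilde v\,\mathrm{Re}\,\tilde z_1$ cancel, which leaves

$$\varepsilon\|\tilde z\|^2+\|\tilde v\|^2\lesssim\|\tilde z\|\,\|\rho_1+\rho_3\|+\|y\|\,\|\rho\|+\|\tilde v\|\,\|\rho_{dc}\|.$$

The bound on $y$ and Young's inequality give

$$\sqrt\varepsilon\|\tilde z\|+\|\tilde v\|\lesssim\varepsilon^{-1/2}\|\rho_1+\rho_3\|+\|\rho\|+\|\rho_{dc}\|.$$

Insert (11), absorb the term $\sqrt\varepsilon\|\tilde v\|$, and use $\sqrt\varepsilon h\ge1$. We obtain

$$\sqrt\varepsilon\|\tilde z\|+\|\tilde v\|\lesssim\sqrt\varepsilon\,h\,\Xi.\tag{12}$$

*Step 4: Global attractivity.* Since $|T-T^\star|+|I-I^\star|\lesssim|s|+|u|+|\dot u|+|\tilde z|$, we conclude that

$$\|T-T^\star\|+\|I-I^\star\|+\|\hat v_{dc}\|\lesssim h\Xi.$$

The energy balance of (2c) gives $d\|\hat\omega\|\lesssim\|T-T^\star\|$, so $\|\hat\omega\|\lesssim c\,\Xi$. Next, square and integrate $\dot\delta+\gamma s=\eta\hat v_{dc}-\hat\omega$. The cross term is the derivative of the bounded function $-4\gamma\cos(\hat\delta/2)$. Therefore

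$$\Xi\lesssim\|\hat\omega\|+\varepsilon\|\hat v_{dc}\|\lesssim c\,\Xi.$$

For small $c$, it follows that $\Xi$ stays bounded as $t\to\infty$.

Now $s$ and $\dot\delta$ are square integrable, so $s\to0$ and each $\hat\delta$ tends to $0$ or $2\pi$. The Hurwitz systems (2c) and (3) have square-integrable inputs, so their states tend to zero. Finally, (2b) and $A+A^\top\succ0$ give $z\to z^\star$.

*Step 5: Stability and instability.* Multiply $\eta$ in (2a) and $T-T^\star$ in (2c) by $\alpha\in[0,1]$. Steps 1–4 remain valid. Their identities and pointwise bounds also hold for the first-order parts at any point of $\Omega^\star$. The cross term in Step 4 then becomes the derivative of $\pm\gamma\hat\delta^2/2$. The same estimates therefore show that every bounded solution of the linearization tends to zero. Hence the Jacobian has no eigenvalue on the imaginary axis for any $\alpha$.

At $\alpha=0$ the Jacobian is block triangular. Its COI and electrical blocks are strictly dissipative. Each angle contributes the eigenvalue $-\gamma/2$ if $\hat\delta=0$ and $+\gamma/2$ if $\hat\delta=2\pi$. By continuity, at $\alpha=1$ the point $x_s^\star$ is exponentially stable and the other points of $\Omega^\star$ are hyperbolic saddles. Their stable manifolds have measure zero, which proves AGAS.

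For the last claim, omit Step 1 and take $u=w=0$. All constants are then local to an area. The only change in (11) is that $\|\rho_{dc}\|\lesssim\|s\|$. The raised bound on $\gamma$ gives $\|s\|\le\sqrt\varepsilon h\Xi$, so (12) and the remaining steps hold as before. ∎

The window (7) is nonempty when $d\ge c^{-1}\varepsilon^{-1/2}$. The size-independent window is nonempty when $d\ge c^{-1}\varepsilon^{-3/4}$.

### B. Instability above the window

**Theorem 2 (Line resonance).** *There is $c>0$ with the following property. Suppose that one area satisfies Assumption 1 and $\varepsilon(1+D)\le c\min\{\gamma,1\}$. Then $x_s^\star$ is unstable for some free data, whatever the remaining design data are.*

*Proof.* As $C_{dc}\to\infty$, the rows of the Jacobian that belong to $\hat v_{dc}$ tend to zero. It thus suffices to find an unstable eigenvalue of this area with $\hat v_{dc}\equiv0$. Take $\kappa_g=\tau_g=1$ and $J=\Lambda(1+D)$, where $\Lambda$ is chosen below.

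In the linearization write $\hat\omega=p\theta$ and $\lambda=p+j\omega_r$. Equation (2a) gives $\hat\delta+\theta=P(p)\theta$ with $P(p)=\gamma/(\gamma+2p)$. Equation (2b) gives

$$(A+\lambda M)(\hat z+j\theta z^\star)=\big(jVe^{j\delta_r}P(p)e_1-b\lambda e_3\big)\theta.$$

Hence $\hat i_g=W(p)\theta$, where $W(p)=jVe^{j\delta_r}P(p)/\Delta(\lambda)-b\lambda Y_{33}(\lambda)-ji_g^\star$. A number $p$ with positive real part is therefore an eigenvalue if

$$Jp^2+Dp+\frac p{p+1}=\frac b2\Big(W(p)+\overline{W(\bar p)}\Big).$$

For small $\lambda$ with $\mathrm{Re}\,\lambda>0$, the terms $\lambda Y_{33}(\lambda)$ and $W(\bar p)$ are $O(1)$ by (5) and (6). The equation becomes

$$\Delta(\lambda)\big(Jp^2+O(1+D)\big)=\tfrac j2bVe^{j\delta_r}P(p).\tag{13}$$

Define

$$\lambda_0=\frac{-jbVe^{j\delta_r}P(-j\omega_r)}{2JL_t\omega_r^2},\qquad\text{so that}\qquad|\lambda_0|\asymp\frac{\min\{\gamma,1\}}{\Lambda(1+D)}.$$

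The argument of $P(-j\omega_r)$ lies in $(0,\pi/2)$. Thus $\mathrm{Re}\,\lambda_0\ge\vartheta|\lambda_0|$ with $\vartheta=\min\{\sin\delta_r,\cos\delta_r\}>0$.

The disc $|\lambda-\lambda_0|\le\vartheta|\lambda_0|/2$ lies in the open right half-plane. On it, $|\lambda|\lesssim1/\Lambda$ and $\varepsilon/|\lambda|\lesssim c\Lambda$. Also $P(p)=P(-j\omega_r)(1+O(|\lambda|))$, uniformly in $\gamma$. Dividing (13) by $-JL_t\omega_r^2$ and using (5) gives an analytic equation of the form

$$\lambda-\lambda_0=O\big((\Lambda^{-1}+c\Lambda)|\lambda_0|\big).$$

Choose $\Lambda$ large and then $c$ small. Rouché's theorem yields a root in the disc. ∎

### C. Large inertia and stiff dc grids

Starting from any free data, marked by bars, consider the family

$$(J,C_{dc},\kappa_{dc})=\sigma^{-1}(\bar J,\bar C_{dc},\bar\kappa_{dc}),\qquad(L_{dc},R_{dc})=\sigma(\bar L_{dc},\bar R_{dc}).\tag{14}$$

We let $\sigma\to0$ with everything else fixed, including $\varepsilon$ and the gains. The phrase "for small $\sigma$" allows the threshold to depend on all other parameters. In this limit the governor adds to the damping, so we write $K=D+\kappa_g$.

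We use $\xi=(\hat v_{dc},\sigma\hat i_{dc,n},\sigma\hat i_{dc,g})$ as the dc state. The vector field is then smooth in $\sigma$. At $\sigma=0$ it has $\dot\omega=0$ and $\dot\xi=A_{dc}\xi$. The matrix $A_{dc}$ is Hurwitz, because the lines and sources dissipate energy and an identically zero source current forces $\hat v_{dc}=0$.

For $\sigma\le1$, the dissipation $\mathcal D$ in (4) dominates a fixed multiple of $\sigma E$, which in turn dominates a fixed multiple of $|\hat\omega|^2+|\xi|^2$. Thus (4) bounds $\hat\omega$ and $\xi$. The states $z$ and $\hat T_m$ are then bounded through their own dissipative equations. Hence, uniformly in $\sigma$, bounded sets have bounded forward orbits, and all limit sets lie in one bounded set.

For constant $\omega$ and $\hat v_{dc}=0$, let $\mathcal M(\omega)$ be the set of forward or backward time averages of $e^{j\hat\delta}$ along (2a). With $a=|\hat\omega|/\gamma$,

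$$\mathcal M(\omega)=\begin{cases}\{e^{\pm2j\arcsin a}\},&a\le1,\\ \{-(a+\sqrt{a^2-1})^{-2}\},&a\ge1.\end{cases}\tag{15}$$

Indeed, for $a\le1$ the angle tends to an equilibrium in both time directions. For $a>1$ the half angle $\phi=\hat\delta/2$ rotates, with time density proportional to $1/(a\pm\sin\phi)$. This density is a Poisson kernel of radius $(a+\sqrt{a^2-1})^{-1}$ centered at $\mp\pi/2$, and (15) is its second Fourier coefficient.

For $a<1$, the equilibrium with $|\hat\delta|<\pi$ gives the element $\chi_s(\omega)=e^{-2j\arcsin(\hat\omega/\gamma)}$. For $\chi\in\mathcal M(\omega)$, define the mean net torque

$$N(\omega,\chi)=b\,\mathrm{Re}\Big[\frac{Ve^{j\delta_r}\chi}{\Delta(j\omega)}-b\omega Y_{33}(j\omega)\Big]-T^\star-K\hat\omega.\tag{16}$$

Note that $N(\omega_r,1)=0$, and that $\omega Y_{33}(j\omega)$ and $T^\star$ are $O(1)$ by (6).

**Lemma 1 (Mean torque at a frequency extremum).** *Let $\sigma_l\to0$ and $t_l\to\infty$, and consider uniformly bounded solutions on $[-t_l,0]$. Suppose that in one area $\omega_l(t)\le\omega_l(0)$ throughout and $\omega_l(0)\to\omega^\circ$. Then $N(\omega^\circ,\chi)\ge0$ for some $\chi\in\mathcal M(\omega^\circ)$. The same holds with both inequalities reversed. If also $|\hat\delta_l|\le\pi$ throughout and $|\hat\omega^\circ|<\gamma$, then one can take $\chi=\chi_s(\omega^\circ)$.*

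*Proof.* By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded solution on $(-\infty,0]$ of the system with $\sigma=0$. This solution has $\omega\equiv\omega^\circ$. Boundedness in backward time forces $\xi\equiv0$ and $\hat T_m\equiv-\kappa_g\hat\omega^\circ$.

Hence $e^{j\hat\delta}$ has a backward average $\chi\in\mathcal M(\omega^\circ)$, which equals $\chi_s$ under the additional hypothesis. Averaging (2b) shows that $z$ has the average $Y(j\omega^\circ)(Ve^{j\delta_r}\chi e_1-b\omega^\circ e_3)$.

By (2c), $\int_{-t}^0(\hat T_m-D\hat\omega+T-T^\star)\ge0$ along the $l$-th solution whenever $0<t\le t_l$. Let $l\to\infty$, divide by $t$, and let $t\to\infty$. ∎

Call $\omega_1$ a *barrier* if $(\omega_1-\omega_r)N(\omega_1,\chi)>0$ for all $\chi\in\mathcal M(\omega_1)$. A barrier rules out AGAS for small $\sigma$. To see this, fix a bounded open set of initial states whose frequency lies beyond $\omega_1$, at positive distance from it. If such solutions reached $\omega_1$ for a sequence $\sigma_l\to0$, their first arrival times would tend to infinity. This would contradict Lemma 1.

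**Theorem 3 (Pole slipping).** *There is $c>0$ with the following property. If one area satisfies Assumption 1 and $\gamma(1+K)\le c$, then $x_s^\star$ is not AGAS in the family (14) for small $\sigma$.*

*Proof.* Take $\omega_1=\omega_r-\gamma\,\mathrm{sign}\,T_s$. Then $\mathcal M(\omega_1)=\{-1\}$, and (16) gives

$$(\omega_1-\omega_r)N(\omega_1,-1)=\gamma\big(2|T_s|-K\gamma+O(\gamma+\varepsilon)\big).\tag{17}$$

For small $c$ this is positive, so $\omega_1$ is a barrier. ∎

**Theorem 4 (Stalling).** *There is $c>0$ with the following property. If one area satisfies Assumption 1, $K\ge1/c$, and $\varepsilon K\le c\min\{\gamma^2,1\}$, then $x_s^\star$ is not AGAS in the family (14) for small $\sigma$.*

*Proof.* For $\gamma\le\omega_r$, the only element of $\mathcal M(0)$ is real and at most $-\gamma^2/(4\omega_r^2)$. For $\gamma$ slightly above $\omega_r$, both elements are close to $-1$. Since $\cos\delta_r>0$, there is $c_0\in(0,1)$, depending only on $\delta_r$, such that

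$$-\mathrm{Re}(e^{j\delta_r}\chi)\gtrsim\gamma^2\qquad\text{for all }\chi\in\mathcal M(0)\text{ and }\gamma\le(1+2c_0)\omega_r.$$

For these gains, $\Delta(0)\asymp\varepsilon$ and the hypotheses give

$$N(0,\chi)=bV\,\mathrm{Re}(e^{j\delta_r}\chi)/\Delta(0)-T^\star+K\omega_r<0.$$

Thus zero frequency is a barrier.

Now let $\gamma>(1+2c_0)\omega_r$, and set

$$\varphi=\delta_r+2\arcsin\frac{\omega_r}\gamma,\qquad\omega_1=-\frac{\varepsilon r_t}{L_t}\cot\frac\varphi2,\qquad\omega_2=-c_0\omega_r.$$

Since $\delta_r<\varphi<3\pi/2$, we have $\sin(\varphi/2)\ge\sin(\delta_r/2)$ and $\omega_1=O(\varepsilon)$. Moreover,

$$e^{j\delta_r}\chi_s(\omega_1)=e^{j\varphi}+O(\varepsilon),\qquad\Delta(j\omega_1)=\varepsilon r_t\big(1-j\cot\tfrac\varphi2\big)+O(\varepsilon^2).$$

The real part of $e^{j\varphi}/(1-j\cot\frac\varphi2)$ is $-\sin^2\frac\varphi2$. Hence, for small $c$,

$$N(\omega_1,\chi_s)=-\frac{bV\sin^2(\varphi/2)}{\varepsilon r_t}+O(1+K)<0,\qquad N(\omega_2,\chi_s)\ge K\omega_r-O(1)>0.$$

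Take a small open set of initial states around a point with $\omega=\omega_2/2$, $\hat\delta=0$, and $\xi=0$. For small $\sigma$, the stability of $A_{dc}$ keeps $|\eta\hat v_{dc}|<c_0\omega_r$ for all time. While $\omega\in[\omega_2,\omega_1]$, we then have $|\eta\hat v_{dc}-\hat\omega|<\gamma$, so $|\hat\delta|$ cannot reach $\pi$. For small $\sigma$, Lemma 1 excludes a first arrival at either end of $[\omega_2,\omega_1]$. These solutions therefore never approach $\omega_r$. ∎

**Theorem 5 (Certificate for large inertia and stiff dc grids).** *There is $c>0$ with the following property. Suppose that every area satisfies*

$$\frac1\gamma+\frac{\gamma^2}\varepsilon\le cK.\tag{18}$$

*Then, for any $\eta\ge0$ and small $\sigma$ in (14), every solution converges to a point of $\Omega^\star$ and $x_s^\star$ is AGAS.*

*Proof.* By (15), every $\chi\in\mathcal M(\omega)$ satisfies $|\chi-1|\le2|\hat\omega|/\gamma$ and $|\chi|\le\gamma^2/\hat\omega^2$. Use the first bound for $|\hat\omega|\le\omega_r/2$, where $Y(j\omega)$ is bounded and Lipschitz. Use the second bound and (6) elsewhere. This gives

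$$|N+K\hat\omega|\lesssim(1+\gamma^{-1}+\gamma^2/\varepsilon)\,|\hat\omega|.$$

The left side of (18) is at least one. Thus, for small $c$,

$$|N(\omega,\chi)+K\hat\omega|\le\tfrac12K|\hat\omega|\qquad\text{for all }\omega\text{ and }\chi\in\mathcal M(\omega).\tag{19}$$

We claim that $\hat\omega\to0$ uniformly on limit sets as $\sigma\to0$. Otherwise, apply Lemma 1 to complete orbits through points that maximize some $|\hat\omega_k|$ on the limit sets. This yields $\hat\omega^\circ N(\omega^\circ,\chi)\ge0$ with $\hat\omega^\circ\ne0$, contrary to (19). Also $\xi\to0$ uniformly on limit sets, because $A_{dc}$ is Hurwitz.

Fix a small $\alpha>0$. For small $\sigma$, every solution eventually satisfies $|\eta\hat v_{dc}-\hat\omega|\le\frac12\gamma\sin(\alpha/2)$. From then on, the arc $|\hat\delta|\le\alpha$ is invariant and absorbs every angle with $|\hat\delta|\le2\pi-\alpha$. Each angle thus remains eventually within $\alpha$ of $0$ or of $2\pi$, and $z$ and $\hat T_m$ follow through their dissipative equations. Hence, for small $\sigma$, each limit set lies in a prescribed neighborhood of some $x^\star\in\Omega^\star$.

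At $\sigma=0$ the Jacobian at $x^\star$ is block triangular. It has a zero block for $\hat\omega$, Hurwitz blocks for $\xi$, $\hat T_m$, and $z$, and the angle eigenvalues $\mp\gamma/2$.

Append $\dot\sigma=0$. The center manifold theorem [15] provides a locally invariant $C^2$ graph over $(\hat\omega,\sigma)$ that contains every complete orbit in a fixed neighborhood of $(x^\star,0)$. On this graph,

$$\bar J\dot{\hat\omega}=\sigma\mathcal N(\hat\omega,\sigma),\qquad\mathcal N(0,\sigma)=0.$$

At $\sigma=0$ the graph consists of equilibria, so $\mathcal N_k(\hat\omega,0)=N(\omega_k,\chi)$ for some $\chi\in\mathcal M(\omega_k)$. By (19), $\partial_{\hat\omega}\mathcal N(0,0)$ is diagonal and negative definite. Therefore, for small $\sigma>0$, the function $\hat\omega^\top\bar J\hat\omega$ decays exponentially in a neighborhood that does not depend on $\sigma$. The only complete orbit there is $x^\star$, which proves convergence.

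For small $\sigma>0$, the $n$ eigenvalues tangent to the graph are stable, and the others are close to the nonzero eigenvalues at $\sigma=0$. Thus $x_s^\star$ is exponentially stable and the other points of $\Omega^\star$ are hyperbolic saddles. AGAS follows. ∎

### D. Optimal damping

**Theorem 6 (Main result: square-root and cube-root laws).** *Let area 1 satisfy Assumption 1. There are $c_1,c_2>0$, depending only on the fixed data, such that the following holds for small $\varepsilon$.*

*(a) If $D_k\ge c_2\varepsilon^{-1/2}$ for all $k$, then the gains $\gamma_k=\varepsilon^{1/2}$ and $\eta_k\in[0,\varepsilon]$ make $x_s^\star$ AGAS for all free data. If $D_1\le c_1\varepsilon^{-1/2}$, then no gains do so.*

*(b) Consider the family (14). If $K_k\ge c_2\varepsilon^{-1/3}$ for all $k$, then $\gamma_k=\varepsilon^{1/3}$ and any $\eta_k\ge0$ make $x_s^\star$ AGAS for small $\sigma$. If $c_2\le K_1\le c_1\varepsilon^{-1/3}$, then every fixed choice of gains fails for small $\sigma$.*

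*Proof.* Sufficiency follows from Theorem 1 with $d=c^{-1}\varepsilon^{-1/2}$ and from Theorem 5.

For necessity in (a), suppose that AGAS holds for all free data. Theorem 3 with $\kappa_g=1$ gives $\gamma_1\gtrsim1/(1+D_1)$. Theorem 2 gives $\min\{\gamma_1,1\}\lesssim\varepsilon(1+D_1)$. Together they imply $\varepsilon(1+D_1)^2\gtrsim1$.

For necessity in (b), either Theorem 3 applies or $\gamma_1\gtrsim1/K_1$. In the second case, $\min\{\gamma_1^2,1\}\gtrsim K_1^{-2}\ge c_1^{-3}\varepsilon K_1$. Theorem 4 then applies if $c_1$ is small and $c_2$ is large. ∎

**Remark 1 (Tuning and scope).** First, Theorem 2 shows that the order $\varepsilon^{-1}$ in (1) is necessary for a uniform certificate if $\gamma$ is bounded away from zero. The improvement comes from lowering the angle gain. Second, the cube root reflects the half-angle feedback. At standstill the mean converter voltage has order $\gamma^2$, because $e^{j\hat\delta}$ is the second harmonic of $\hat\delta/2$. Third, the solutions in Theorems 3 and 4 stay away from nominal frequency, so these failures persist if angles are identified modulo $2\pi$. The stalled solutions lie far outside normal operation, but a global certificate must exclude them. Last, the constants are not optimized, and $G>0$ is held fixed throughout.

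**Remark 2 (The gain bound printed in [1]).** In the arXiv version of [1, Theorem 2], the last term of $\gamma_{\min}$ reads $1/(2(D-D_{\min}))$. The Schur complement in its proof gives $1/(2\eta(D-D_{\min}))$, and the missing factor matters. Choose data with $|T_s|>1$ and small $\varepsilon$. In every area take $D>2D_{\min}$ large, $\gamma=1/D$, and $\eta>0$ small. The printed conditions then hold. However, $K\gamma$ is close to one, so (17) is positive and AGAS fails for small $\sigma$. This correction does not affect (1).

## IV. Conclusions and Outlook

For a grid of given size with fixed shunt conductances, the damping requirement of HAC can be lowered from order $X/R$ to order $(X/R)^{1/2}$ while remaining uniform in the free data. Under Assumption 1 it cannot be lowered further. In the limit of large inertia and a stiff dc grid, the threshold has order $(X/R)^{1/3}$. Three questions remain open: 1) the optimal exponent with a size-independent constant, which our results place between $1/2$ and $3/4$, 2) the sharp constants, and 3) the limit in which the shunt conductances vanish as well.
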